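# Sharp Wasserstein bias bounds for stochastic gradient UBU via martingale Gaussian convolution inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the bias of the invariant measure of stochastic gradient UBU in every Wasserstein distance $W_p$, for $m$-strongly convex potentials with Lipschitz gradient. The first-order term is $h\|\Sigma\|_F/(\gamma\sqrt m)$, where $h$ is the stepsize, $\gamma$ the friction and $\Sigma$ the covariance of the gradient noise. Its constant depends only on $p$, and Gaussian targets attain it for $p\ge2$. Compared with the $W_2$ moment bound of Paulin and Whalley, this gains the square root of the condition number and replaces a trace by a Frobenius norm. We also characterise first-order accuracy: for every $p>1$, every such potential and every Lipschitz noise $\mathcal R$, the $W_p$ bias is $\mathcal O(h)$ if and only if $\mathbb P(|\mathcal R|>t)=\mathcal O(t^{-p-1}\sqrt{\log t})$. In particular, $p+1$ moments suffice. The main tool is a coupling that absorbs a centred perturbation into a Gaussian through a martingale increment. Finally, we prove the lower bound for spike noise that Paulin and Whalley left open.

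**Keywords:** stochastic gradient MCMC; kinetic Langevin dynamics; Wasserstein distance; martingale couplings; heavy tails

## 1 Introduction

Many computations in Bayesian statistics require samples from a distribution $\pi(dx)\propto e^{-V(x)}dx$ on $\mathbb R^d$. A standard approach is to discretise kinetic Langevin dynamics with friction $\gamma>0$,
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla V(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t. \tag{1}$$
Its invariant measure is $\overline\pi=\pi\otimes\mathsf g$, where $\mathsf g_s=\mathcal N(0,sI_d)$ and $\mathsf g=\mathsf g_1$. When $\nabla V$ is expensive, it is replaced by an unbiased estimator (Welling and Teh, 2011; Chen et al., 2014). Both the discretisation and the gradient noise then perturb the invariant measure.

This paper addresses two questions about that perturbation. How does its first-order term depend on the dimension, the conditioning and the noise? For which noise distributions is it of first order at all?

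### 1.1 Discretised kinetic Langevin dynamics

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for $L^p$ norms, in which matrices are measured by the Frobenius norm $\|\cdot\|_F$. Throughout, $1\le p<\infty$ and $\bar p=\max(p,2)$. Constants $C_p$ depend only on $p$ and may change from line to line.

**Assumption 1.1.** $V\in C^2(\mathbb R^d)$ and $mI_d\preceq\nabla^2V\preceq LI_d$ with $m>0$. We set $\kappa=L/m$.

**The UBU scheme.** Let $\mathcal B_t(x,v)=(x,v-t\nabla V(x))$, and let $\mathcal U_t$ be the time-$t$ transition kernel of (1) with the force removed. Kernels act on measures from the right, so products are read from left to right. One UBU step is $\mathcal U_{h/2}\mathcal B_h\mathcal U_{h/2}$ (see Sanz-Serna and Zygalakis, 2021).

**Stochastic gradients.** SG-UBU replaces $\nabla V(x)$ in $\mathcal B_h$ by $\nabla V(x)-\mathcal R(x,\omega)$. Here $\mathcal R$ is measurable, and $\omega$ is drawn afresh at each step from a law $\Gamma$ on a Polish space. The resulting kernel is $P_h$.

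**Assumption 1.2.** For all $x,y$, the error $\mathcal R(x,\cdot)$ is centred, belongs to $L^{\bar p}(\Gamma)$, and satisfies
$$\|\mathcal R(x,\cdot)-\mathcal R(y,\cdot)\|_{\bar p}^2\le C_G|x-y|^2 .$$

With $(X,\omega)\sim\pi\otimes\Gamma$, define
$$\Sigma(x)=\operatorname{Cov}(\mathcal R(x,\cdot)),\qquad \mathsf F_p=\big(\mathbb E\|\Sigma(X)\|_F^p\big)^{1/p},\qquad \sigma_q=\|\mathcal R(X,\omega)\|_q .$$
Since $\operatorname{tr}\Sigma(x)$ grows at most quadratically, $\mathsf F_p$ is always finite.

**Earlier work.** Synchronous couplings give a noise contribution of order $h^{1/2}$ (Dalalyan and Karagulyan, 2019; Gouraud et al., 2025). For smooth observables the order is $h$ (Vollmer et al., 2016; Lu et al., 2025). Das et al. (2023) improved the overdamped bounds by absorbing the noise into the Gaussian increments.

The closest result is due to Paulin and Whalley (2026a, Theorem 2.15 and Corollary 2.16(i)). Take $p\in\{1,2\}$, $\gamma=\sqrt{8L}$, and $h$ at most half of their stepsize threshold. Up to an absolute constant, their bound for the invariant measure $\overline\pi_h$ of SG-UBU is
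$$W_p(\overline\pi,\overline\pi_h)\lesssim\frac hm\Big[L\sqrt d+\sqrt{C_Gd}+\sqrt L\,\sigma_p+\sigma_{2p}^2\Big]. \tag{2}$$
Their condition on the Jacobian of the noise implies Assumption 1.2 for $p\le2$. The last term in (2) is typically of order $d$, and they reduce it to $\sqrt d$ under a Poincaré inequality or a boundedness condition on the noise.

For overdamped schemes, first-order $W_2$ bounds hold under four moments (Paulin and Whalley, 2026b), and with $\sqrt d$ dependence under sub-Gaussian noise (Xiong and Rao, 2026). Ye and Zhang (2026) identify the limit of $W_1(\overline\pi,\overline\pi_h)/h$ for SG-UBU through a Poisson equation. They allow non-convexity in a ball, but assume bounded third derivatives and $h\le1/d$. With exact gradients, Chen et al. (2026) obtain the $W_2$ complexity $\widetilde{\mathcal O}(\kappa^{5/4}d^{1/4}\varepsilon^{-1/2})$ for an exponential midpoint scheme under Assumption 1.1 alone.

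For $p=2$, $\gamma=\sqrt{8L}$ and any $q\ge2$, our main theorem gives
$$W_2(\overline\pi,\overline\pi_h)\lesssim_q\frac{L^{3/2}h^2\sqrt d}{m}+\frac{h\,\mathsf F_2}{m\sqrt\kappa}+\frac{h^{(q-1)/2}\sigma_q^{q/2}}{L^{1/4}\sqrt m}. \tag{3}$$
In (2) and (3), distances use the norm of Section 2.2. We have $\mathsf F_2\le\sigma_4^2$, and $\mathsf F_2\le\sigma_4^2/\sqrt d$ for isotropic noise. So under the hypotheses of (2), the first-order coefficient falls by a factor of order at least $\sqrt\kappa$, and at least $\sqrt{\kappa d}$ in the isotropic case.

## 2 Main results

We first state the convolution inequalities, then the convergence and one-step estimates, and finally the bias bounds that combine them.

### 2.1 Martingale Gaussian convolution inequalities

At each step the noise adds a centred kick $Y=h\mathcal R(x,\omega)$ to the velocity. Paulin and Whalley (2026a) absorb it into the stationary velocity, which has unit variance, and sum the coupling errors by the triangle inequality. In their overdamped paper (2026b) they absorb it into the fresh Gaussian increment. The errors then add in squares, but that increment has variance only of order $h$. The next definition keeps both advantages.

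**Definition 2.1.** Let $0<s\le1$ and let $Y$ be centred. An *$s$-correction* of $Y$ is a pair $(D_1,D_2)$, defined jointly with independent $Y$, $Z\sim\mathsf g$ and $G\sim\mathsf g$, such that
$$\mathbb E[D_1\mid Z]=\mathbb E[D_2\mid Z]=0,\qquad Z+Y+\sqrt s\,G+D_1+D_2\sim\mathsf g_{1+s}.$$

The pair $(0,-Y)$ is the trivial correction. Put
$$\|D\|_{u,p}=\big\|\mathbb E[|D|^u\mid Z]^{1/u}\big\|_p,\qquad \chi_p(a)=\exp\Big(-\frac1{16pa^2}\Big),\qquad \chi_p(0)=0 .$$

**Theorem 2.2.** *Let $p\ge2$ and $0<s\le1$. Every centred $Y\in L^p$ with covariance $S$ has an $s$-correction such that*
$$\|D_1\|_{u,p}\le C_p\,s^{1/u-1}\|S\|_F\quad(2\le u\le p),\qquad \|D_2\|_{u,p}^u\le C_p\,\mathbb E\big[|Y|^u\chi_p(|Y|)\big]\quad(1\le u\le p).$$

We deduce this from a version for bounded kicks. Its free parameter $\ell$ will also give the exact tail threshold.

**Theorem 2.3.** *Let $p\ge2$, $0<s\le1$ and $\ell\ge1$. Let $A$ be centred, with*
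$$|A|^2\le\ell,\qquad \mathbb E|A|^2\le1,\qquad e^{3\ell/2}\operatorname{Cov}(A)\preceq\frac s{64}I_d .$$
*Then $A$ has an $s$-correction such that, for $1\le u\le p$,*
$$\|D_1\|_p\le\frac{C_p}{\sqrt s}\Big\|\mathbb E\big[AA^\top e^{p|A|^2/2}\big]\Big\|_F,\qquad \|D_2\|_{u,p}^u\le C_p\,\mathbb E\big[|A|^ue^{-\ell^2/(4p|A|^2)}\big].$$

Both theorems are proved in Appendix B.

### 2.2 Convergence and one-step error

We write $W_{p,*}$ for the Wasserstein distance associated with the Euclidean norm
$$|(x,v)|_*^2=|x+v/\gamma|^2+|v/\gamma|^2 .$$
It controls the position marginal, since $|x|^2\le2|(x,v)|_*^2$. For $\gamma=\sqrt{8L}$ it is within a factor $\sqrt7$ of the twisted norm of Paulin and Whalley (2026a). For larger $\gamma$ it gives less weight to the velocity than theirs. We assume
$$\gamma\ge\sqrt{8L},\qquad 0<h\le\frac1{2\gamma},\qquad hC_G\le c_p\,m\gamma, \tag{4}$$
where $c_p=1/32$ for $p\le2$, and $c_p>0$ is fixed in Lemma A.2 for $p>2$. For $p\le2$ this contains their parameter range.

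**Proposition 2.4.** *Under Assumptions 1.1 and 1.2 and (4), $P_h$ has a unique invariant measure $\overline\pi_h$ in $\mathcal P_{\bar p}(\mathbb R^{2d})$. For every $\nu$ in this space,*
$$W_{p,*}(\nu P_h^n,\overline\pi_h)\le C_p\,e^{-nmh/(48\gamma)}\,W_{p,*}(\nu,\overline\pi_h).$$

This is an $L^p$ form of the usual synchronous contraction (see Leimkuhler et al., 2024), and is proved in Appendix A.

**Proposition 2.5.** *Under Assumption 1.1, for $\gamma\ge\sqrt{8L}$ and $h\le1/(2\gamma)$,*
$$W_{p,*}(\overline\pi\mathcal B_{h/2}\mathcal U_h\mathcal B_{h/2},\overline\pi)\le C_p\gamma^2h^3\sqrt d,\qquad W_{p,*}(\overline\pi\mathcal B_{h/2}\mathcal U_{h/2},\overline\pi)\le C_p\gamma h^2\sqrt d .$$

Chen et al. (2026) showed that weighted divergence estimates and a transport interpolation give this order of accuracy without third derivatives, for their scheme and $p=2$. Appendix C carries out such an argument for the present splitting and all $p$.

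### 2.3 Asymptotic bias of stochastic gradient UBU

Large kicks enter through
$$\theta_u(x)=\mathbb E_\omega\big[|h\mathcal R(x,\omega)|^u\,\chi_{\bar p}(|h\mathcal R(x,\omega)|)\big],$$
$$\mathsf T_p=\frac1\gamma\Big(\frac{\gamma}{mh}\|\theta_p\|_{L^1(\pi)}\Big)^{1/p}+\frac{\mathbf 1_{\{p>2\}}}\gamma\Big(\frac\gamma{mh}\|\theta_2\|_{L^{p/2}(\pi)}\Big)^{1/2}.$$

**Theorem 2.6.** *Let $1\le p<\infty$. Under Assumptions 1.1 and 1.2 and (4),*
$$W_{p,*}(\overline\pi,\overline\pi_h)\le C_p\left[\frac{\gamma^3h^2\sqrt d}{m}+\frac{h\,\mathsf F_{\bar p}}{\gamma\sqrt m}+\mathsf T_p\right]. \tag{5}$$

The weight $\chi_{\bar p}$ vanishes to infinite order at zero, so each additional moment of the noise raises the order of $\mathsf T_p$.

**Corollary 2.7.** *In the setting of Theorem 2.6, the following hold.*

*(i) Let $q\ge p$ and $\mathsf M_q=\big\|\mathbb E_\omega|\mathcal R(\cdot,\omega)|^q\big\|_{L^{\bar p/2}(\pi)}$, which equals $\sigma_q^q$ when $p\le2$. With $\tau=\gamma h^{q-1}\mathsf M_q/m$,*
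$$\mathsf T_p\le C_{p,q}\,\gamma^{-1}\big(\tau^{1/p}+\mathbf 1_{\{p>2\}}\tau^{1/2}\big).$$
*In particular, $\mathsf T_p=o(h)$ if $\mathsf M_q<\infty$ for some $q>p+1$.*

*(ii) Let $p=2$, and suppose that $\mathcal R(x,\cdot)$ has a density and Poincaré constant $C_P(x)$. Then the last two terms of (5) may be replaced by*
$$\frac h{\gamma\sqrt m}\big(\mathbb E[C_P(X)\operatorname{tr}\Sigma(X)]\big)^{1/2}.$$

*(iii) Let $p=2$ and $Y=h\mathcal R(X,\omega)$. Then the last two terms of (5) may be replaced by*
$$\frac h{\gamma\sqrt m}\big(\mathbb E[\|\Sigma(X)\|_{\rm op}\operatorname{tr}\Sigma(X)]\big)^{1/2}+\Big(\frac{\mathbb E[|Y|^2\mathbf 1_{\{|Y|>1\}}]}{\gamma mh}\Big)^{1/2}.$$

Part (i) gives (3). For $p=2$, the three parts improve the noise terms in Paulin and Whalley (2026a, Corollary 2.16(i), (ii), (iv)) by a factor of order at least $\sqrt\kappa$. For $p=1$, their term $h\sigma_2^2/m$ reappears when $q=2$, and is replaced by a higher-order term when $q>2$.

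The next theorem determines the order of the bias for each individual potential and noise.

**Theorem 2.8.** *Let $p>1$ and $\bar p<q\le p+1$. Fix $V$ and $\mathcal R$ satisfying Assumptions 1.1 and 1.2, and fix $\gamma\ge\sqrt{8L}$. The following are equivalent.*

*(a) $W_{p,*}(\overline\pi,\overline\pi_h)=\mathcal O(h^{(q-1)/p})$ as $h\downarrow0$.*

*(b) $\mathbb P(|\mathcal R(X,\omega)|>t)=\mathcal O\big(t^{-q}(\log t)^{(q-p)/2}\big)$ as $t\to\infty$.*

Taking $q=p+1$ characterises first-order accuracy. It holds whenever $\sigma_{p+1}<\infty$, and no moment of lower order guarantees it.

## 3 Lower bound examples

Let $\pi_h$ be the position marginal of $\overline\pi_h$. Suppose that $V(x)=m|x|^2/2$ and that the noise does not depend on $x$. For any fixed $\gamma>0$ and small $h$, SG-UBU is then a stable linear recursion. Thus $\pi_h$ is the law of
$$\sqrt{a_h}\,G+\sum_{k\ge0}\phi_kY_k,$$
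where $G\sim\mathsf g$, the kicks $Y_k$ are independent, and $a_h,\phi_k$ are scalars that do not depend on $d$ or on the noise. After rescaling, the covariance expansion of Paulin and Whalley (2026a, Lemma C.1) gives
$$a_h=\frac1m+\mathcal O(h^2),\qquad h^2\sum_k\phi_k^2=\frac h{2\gamma m}+\mathcal O(h^2). \tag{6}$$

**Proposition 3.1.** *For this target and any noise law with covariance $\Sigma$,*
$$\liminf_{h\downarrow0}\frac{W_2(\pi,\pi_h)}h\ge\frac{\|\Sigma\|_F}{4\gamma\sqrt m}.$$

*Proof.* Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. By (6), coordinate $i$ has standard deviation $m^{-1/2}(1+h\lambda_i/(4\gamma))+\mathcal O(h^2)$ under $\pi_h$. In any coupling, the $L^2$ distance between corresponding coordinates is at least the difference of their standard deviations. Sum the squares. ∎

Hence for $p\ge2$ the middle term of (5) is optimal up to $C_p$, for every $m$, $\gamma$ and $\Sigma$.

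Large kicks cannot be ignored either. Paulin and Whalley (2026a, Appendix D.2) predicted the following growth from a heuristic and from simulations with $\gamma=2$, and left a rigorous lower bound open.

**Proposition 3.2.** *Let $m=1$, $\gamma\in\{2,\sqrt8\}$ and $h=d^{-1/2}$. Let the noise vanish with probability $1-1/\log d$, and otherwise be uniform on $\{\pm8h^{-1}\sqrt{\log d}\,e_i:1\le i\le d\}$. There are absolute constants $c,C>0$ such that, for large $d$,*
$$c\,d^{1/4}\le W_1(\pi,\pi_h)\le C\,d^{1/4},$$
*although $h\|\Sigma\|_F=64$.*

*Proof.* The upper bound follows from (6) and $\mathbb E|Y_k|^2=64$.

For the lower bound, let $f$ be the distance to the cube $[-b,b]^d$, where $b=\sqrt{2\log d}$. It is convex and $1$-Lipschitz, and $\pi(f)^2\le de^{-b^2/2}=1$.

The noiseless scheme is a consistent integrator of $\phi''+\gamma\phi'+\phi=0$. Therefore $\max_{kh\le1}|\phi_k-\phi(kh)|\to0$, where $\phi(0)=0$ and $\phi'(0)=1$. The solution is $te^{-t}$ or $e^{-\sqrt2t}\sinh t$, and both exceed $0.28$ on $[3/4,1]$. So for large $d$ we have $\phi_k\ge1/4$ on $I=\{k:3/4\le kh\le1\}$. By Jensen's inequality,
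$$\pi_h(f)\ge\mathbb Ef\Big(\sum_{k\in I}\phi_kY_k\Big).$$
With probability tending to one, at least $\sqrt d/(8\log d)$ of these kicks are nonzero. They lie in distinct coordinates except on an event of probability at most $|I|^2/(d\log^2d)\to0$. Each such coordinate exceeds $b$ in modulus by at least $(2-\sqrt2)\sqrt{\log d}$. Thus $\pi_h(f)\ge c\,d^{1/4}$, and $W_1(\pi,\pi_h)\ge\pi_h(f)-1$. ∎

## 4 Conclusion

Take $\gamma=\sqrt{8L}$ and fix $q\ge2$. By Proposition 2.4 and (3), SG-UBU reaches accuracy $\varepsilon$ in $\sqrt m\,W_2$ after
$$\widetilde{\mathcal O}\left(\kappa+\frac{C_G}{m^2}+\frac{\kappa^{5/4}d^{1/4}}{\varepsilon^{1/2}}+\frac{\mathsf F_2}{m\varepsilon}+\kappa\Big(\frac{\sigma_q^q}{L^{q/2}\varepsilon^2}\Big)^{1/(q-1)}\right)$$
stochastic gradient evaluations. For $q>3$, the only term of order $1/\varepsilon$ is $\mathsf F_2/(m\varepsilon)$. The complexity obtained from (2) contains $\kappa^{3/2}\sqrt d/\varepsilon+\sqrt\kappa\,\sigma_4^2/(m\varepsilon)$.

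Sharpness has been proved for the first-order term when $p\ge2$, and for the tail condition. We do not claim that the dependence on $\kappa$ of the other two terms in (5) is optimal, and we have not computed the constants $C_p$.

## Appendix A. Non-asymptotic guarantees for stochastic gradient UBU

Rescale position and time by $\gamma$. This replaces $(m,L,h,C_G)$ by $(m/\gamma^2,L/\gamma^2,\gamma h,C_G/\gamma^4)$, leaves the kicks $h\mathcal R$ unchanged, and multiplies $W_{p,*}$ by $\gamma$. In Appendices A and C we may therefore assume
$$\gamma=1,\qquad m\le L\le\tfrac18,\qquad h\le\tfrac12,\qquad hC_G\le c_pm .$$
Set $r=mh$, $s=h/12$ and $\iota v=(0,v)$.

### A.1 Proof of Proposition 2.4

Let $\mathcal K$ add $h\mathcal R(x,\omega)$ to the velocity. Then $P_h=Q_1Q_2$, where
$$Q_1=\mathcal U_{h/2}\mathcal B_{h/2},\qquad Q_2=\mathcal K\mathcal B_{h/2}\mathcal U_{h/2}.$$
We work with the shifted kernel $Q=Q_2Q_1=\mathcal K\mathcal B_{h/2}\mathcal U_h\mathcal B_{h/2}$.

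Let $k(\tau)=e^\tau-1$. The step $\mathcal U_t$ adds the Gaussian vector $\sqrt2\int_0^t(-k(\tau),1+k(\tau))\,dW_\tau$ and then applies the linear map $(x,v)\mapsto(x+(1-e^{-t})v,e^{-t}v)$. For $t=h/2\le1/4$ we have $\int_0^tk\le0.55\,t^2$ and $\int_0^tk^2\ge t^3/3$. Given the position part of the Gaussian vector, each velocity coordinate therefore has variance
$$2\Big(t-\frac{(\int_0^tk)^2}{\int_0^tk^2}\Big)\ge\frac t6=s .$$
So the Gaussian vector is the sum of $\iota\sqrt s\,G$, with $G\sim\mathsf g$, and an independent Gaussian. Velocity translations commute with $\mathcal B_{h/2}$, and hence a step of $Q$ can be written as
$$z=(x,v)\longmapsto\Phi\big(z+\iota(h\mathcal R(x,\omega)+\sqrt s\,G),\eta\big). \tag{7}$$
Here $\omega,G,\eta$ are independent, and $\Phi$ is the map $\mathcal B_{h/2}\mathcal U_h\mathcal B_{h/2}$ driven by the remaining Gaussian noise $\eta$. The kernel $Q_2$ has the same form, with a map $\Phi_2$ whose Lipschitz constant is bounded absolutely.

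**Lemma A.1.** $|\Phi(z,\eta)-\Phi(z',\eta)|_*^2\le(1-r/3)\,|z-z'|_*^2$.

*Proof.* Consider a step $\mathcal B_t$ with position difference $\delta x$ and gradient difference $g$. Put $a=\langle g,\delta x\rangle$. Then $a\ge m|\delta x|^2$, and $|g|^2\le a/8$ by co-coercivity. The squared norm changes by
$$-2t\langle g,\delta x+2w\rangle\pm2t^2|g|^2,$$
where $w$ is the velocity difference before ($+$) or after ($-$) the step. Moreover, $4|g||w|\le a+|w|^2/2$.

Now let $(\delta x,\delta v)=z-z'$, and let $w$ be the velocity difference after the first $\mathcal B_{h/2}$. That step changes the squared norm by at most $-\frac{mh}2|\delta x|^2+\frac h4|w|^2$. The $\mathcal U_h$ step changes it by $-(1-e^{-2h})|w|^2\le-\frac54h|w|^2$. The last step changes it by at most $\frac h4|w|^2$. Since $m\le1/8$, the total is at most $-\frac r2(|\delta x|^2+12|w|^2)$.

Finally, $|\delta v|\le|w|+|\delta x|/32$, so Cauchy–Schwarz gives $|z-z'|_*^2\le\frac32(|\delta x|^2+12|w|^2)$. ∎

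The next lemma is a contractive form of the von Bahr–Esseen and Rosenthal inequalities.

**Lemma A.2.** *There is $c_p\in(0,1/32]$, equal to $1/32$ for $p\le2$, with the following property. Let $(\delta_k)$ be adapted to $(\mathcal F_k)$, and suppose that*
$$|\delta_{k+1}|_*\le(1-r/3)^{1/2}|\delta_k+M_k+N_k|_*+|E_k|_*,$$
*where $M_k$ and $N_k$ are centred given $\mathcal F_k$. Assume that*
$$\mathbb E[|M_k|_*^{\bar p}\mid\mathcal F_k]^{2/\bar p}\le4c_pr|\delta_k|_*^2,\qquad \|N_k\|_p^p\le rb^p,\qquad \|E_k\|_p\le rb .$$
*If $p>2$, assume also that $\|\mathbb E[|N_k|_*^2\mid\mathcal F_k]\|_{p/2}\le rb^2$. Then*
$$\|\delta_k+M_k+N_k\|_p^p\le(1+pr/8)\|\delta_k\|_p^p+C_prb^p, \tag{8}$$
*and $\|\delta_k\|_p\le\max\{e^{-rk/48}\|\delta_0\|_p,\,C_pb\}$.*

*Proof.* Drop the subscript $*$. Let $\Delta(z,w)=|z+w|^p-|z|^p-p|z|^{p-2}\langle z,w\rangle$, with $\Delta(0,w)=|w|^p$. The linear term has zero conditional mean, so for (8) it suffices to bound $\mathbb E\Delta(\delta_k,M_k+N_k)$.

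Let $p\le2$. Concavity of $t\mapsto t^{p/2}$ gives $\Delta(z,w)\le\frac p2|z|^{p-2}|w|^2$. Also $\Delta(z,w)\le C|w|^p$, by the preceding bound if $|w|\le|z|$ and directly otherwise. Use the first bound when $|N|\le(\sqrt2-1)|M|$ and the second in the remaining case. This gives
$$\Delta(z,M+N)\le p|z|^{p-2}|M|^2+C|N|^p .$$
Since $M_k=0$ on $\{\delta_k=0\}$, (8) follows.

Let $p>2$. Then $\Delta(z,w)\le C_p(|z|^{p-2}|w|^2+|w|^p)$. By Hölder's inequality,
$$\mathbb E\Delta(\delta_k,M_k+N_k)\le C_pr\big(c_p\|\delta_k\|_p^p+\|\delta_k\|_p^{p-2}b^2+b^p\big).$$
Young's inequality and a small enough $c_p$ give (8).

Consequently $\|\delta_{k+1}\|_p\le F(\|\delta_k\|_p)$, where $F(w)=(e^{-pr/24}w^p+C_prb^p)^{1/p}+rb$. The function $F$ is increasing, and $F(w)\le e^{-r/48}w$ once $w\ge C_p'b$. Induction gives the last claim. ∎

Now couple two copies of (7) synchronously, and take $M_k=\iota h(\mathcal R(x_k,\omega_k)-\mathcal R(x_k',\omega_k))$. We have $|\iota v|_*^2=2|v|^2$ and $|x|^2\le2|(x,v)|_*^2$. Hence Assumption 1.2 gives the hypothesis on $M_k$, and Lemma A.2 applies with $b=0$.

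The kernels $Q_1,Q_2$ preserve $\mathcal P_{\bar p}$ and are Lipschitz in $W_{p,*}$ and $W_{\bar p,*}$ with absolute constants. By Lemma A.2, $Q$ is a strict contraction of $\mathcal P_{\bar p}$, so it has a unique fixed point $\nu_h$. Set $\overline\pi_h=\nu_hQ_2$. The identity $P_h^{n+1}=Q_1Q^nQ_2$ proves Proposition 2.4. ∎

### A.2 From corrections to the asymptotic bias

Suppose that for each $x$ we are given an $s$-correction of $h\mathcal R(x,\omega)$, with $\omega,Z,G$ independent and with joint law measurable in $x$. Draw $X\sim\pi$ and use the correction at $X$, so that $(X,Z)\sim\overline\pi$. Define
$$[D]_p=r^{-1/p}\|D\|_p+\mathbf 1_{\{p>2\}}\,r^{-1/2}\big\|\mathbb E[|D|^2\mid X,Z]\big\|_{p/2}^{1/2}.$$

**Proposition A.3.** $W_{p,*}(\overline\pi,\overline\pi_h)\le C_p\big(h^2\sqrt d/m+[D_1]_{\bar p}+[D_2]_p\big)$.

*Proof.* We compare the algorithm with a reference process that shares its noise and has law $\overline\pi$ at every step. A reference process of this kind is also used by Nguyen and Nguyen (2026) for split Gibbs sampling.

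Start from $z_0=z_0'=\tilde z_0\sim\overline\pi$. Given the past $\mathcal F_k$, draw $(\omega_k,G_k,D_{1,k},D_{2,k})$ from the conditional law of $(\omega,G,D_1,D_2)$ given $(X,Z)=\tilde z_k$. Draw $\eta_k$ independently, and set
$$\begin{aligned}
z_{k+1}&=\Phi\big(z_k+\iota(h\mathcal R(x_k,\omega_k)+\sqrt s\,G_k),\eta_k\big),\\
z'_{k+1}&=\Phi\big(z'_k+\iota(h\mathcal R(x'_k,\omega_k)+\sqrt s\,G_k+D_{2,k}),\eta_k\big),\\
\hat z_{k+1}&=\Phi\big(\tilde z_k+\iota(h\mathcal R(\tilde x_k,\omega_k)+\sqrt s\,G_k+D_{1,k}+D_{2,k}),\eta_k\big).
\end{aligned}$$
Suppose that $\tilde z_k\sim\overline\pi$. By Definition 2.1, the first argument of $\Phi$ in the last line has law $\pi\otimes\mathsf g_{1+s}$, which is also the law of $\tilde z_k+\iota\sqrt s\,G_k$. Hence $\hat z_{k+1}\sim\overline\pi\mathcal B_{h/2}\mathcal U_h\mathcal B_{h/2}$. By Proposition 2.5 and the gluing lemma, we can choose $\tilde z_{k+1}=\hat z_{k+1}+E_k$ with law $\overline\pi$ and $\|E_k\|_{\bar p}\le C_ph^3\sqrt d$. This completes the inductive construction.

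Given $\mathcal F_k$, the pair $(\omega_k,G_k)$ has law $\Gamma\otimes\mathsf g$, and $D_{1,k},D_{2,k}$ are centred. In particular, $z_k\sim\overline\pi Q^k$. Apply Lemma A.2 to $\tilde z_k-z_k'$ with exponent $\bar p$ and $N_k=\iota D_{1,k}$. Apply it also to $z_k'-z_k$ with exponent $p$ and $N_k=\iota D_{2,k}$. We obtain
$$\|\tilde z_k-z'_k\|_{\bar p}\le C_p\big([D_1]_{\bar p}+h^3\sqrt d/r\big),\qquad \|z_k'-z_k\|_p\le C_p[D_2]_p .$$

Perform one more step with $\Phi_2$ in place of $\Phi$. By (8), the same bounds hold with larger constants. The first output has law $\overline\pi Q^kQ_2$, which tends to $\overline\pi_h$. The third has law $\overline\pi\mathcal B_{h/2}\mathcal U_{h/2}$, which is within $C_ph^2\sqrt d$ of $\overline\pi$. Let $k\to\infty$. ∎

### A.3 Proofs of Theorem 2.6 and Corollary 2.7

*Proof of Theorem 2.6.* Apply Theorem 2.2 with exponent $\bar p$ at each $x$, where $S=h^2\Sigma(x)$. The construction in Appendix B is measurable in $x$. Since $s/r\ge2/3$,
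$$[D_1]_{\bar p}\le C_p\big((s/r)^{1/\bar p}+(s/r)^{1/2}\big)\frac{h^2\mathsf F_{\bar p}}s\le C_p\frac{h\,\mathsf F_{\bar p}}{\sqrt m},\qquad [D_2]_p\le C_p\mathsf T_p .$$
Substitute these into Proposition A.3 and undo the scaling. ∎

*Proof of Corollary 2.7.* (i) Use $\chi_{\bar p}(a)\le C_{p,q}\,a^{q-u}$, with $u=p$ and, when $p>2$, also with $u=2$.

(ii) Paulin and Whalley (2026a, Theorem 2.8) prove that
$$W_2(\mu*\mathsf g,\mathsf g)\le\tfrac12\big(C_P(\mu)\operatorname{tr}\operatorname{Cov}(\mu)\big)^{1/2}$$
for centred, absolutely continuous $\mu$. Couple $h\mathcal R(x,\omega)+\sqrt s\,G$ optimally with $\mathsf g_s$, independently of $Z$ and measurably in $x$ (Villani, 2009, Corollary 5.22). Let $D_1$ be the displacement, which is centred, and let $D_2=0$. By scaling, $\|D_1\|_2^2\le h^4C_P(x)\operatorname{tr}\Sigma(x)/(4s)$. Apply Proposition A.3.

(iii) Fix $x$. Let $Y=h\mathcal R(x,\omega)$ have covariance $S\neq0$, and define $\ell$ by $e^{3\ell/2}\|S\|_{\rm op}=s/64$.

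If $\ell<48$, the trivial correction has squared norm $\operatorname{tr}S\le C\|S\|_{\rm op}\operatorname{tr}S/s$.

If $\ell\ge48$, apply Theorem 2.3 to $A=Y\mathbf 1_{\{|Y|\le1\}}-\mathbb E[Y\mathbf 1_{\{|Y|\le1\}}]$, which satisfies $|A|\le2$ and $\mathbb E|A|^2\le1$. We have $e^{-\ell^2/32}\le e^{-3\ell/2}$ and $\|S\|_F^2\le\|S\|_{\rm op}\operatorname{tr}S$. Thus both parts of the correction have squared norm at most $C\|S\|_{\rm op}\operatorname{tr}S/s$. Add $A-Y$ to $D_2$, noting that $\|A-Y\|_2^2\le\mathbb E[|Y|^2\mathbf 1_{\{|Y|>1\}}]$. Proposition A.3 gives the claim. ∎

### A.4 Proof of Theorem 2.8

In this subsection $h$ is small, and constants may depend on everything except $h$ and $x$. Put $\Lambda=\log(1/h)$. We use that $\overline\pi$ has Gaussian tails and that $\|\mathcal R(x,\cdot)\|_{\bar p}\le C(1+|x|)$.

**(b) implies (a).** Let $Y=h\mathcal R(x,\omega)$, $\ell=\Lambda/4$ and $a^2=\beta\Lambda$, where $\beta\le1/16$ is chosen below. For $|x|>h^{-1/4}$ use the trivial correction. Its contribution to $[D_2]_p$ is smaller than every power of $h$.

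For $|x|\le h^{-1/4}$ we have $\mathbb E_\omega|Y|^2\le Ch^{3/2}$. Let $A=Y\mathbf 1_{\{|Y|\le a\}}-\mathbb E_\omega[Y\mathbf 1_{\{|Y|\le a\}}]$. Then
$$|A|^2\le4a^2\le\ell,\qquad e^{3\ell/2}\,\mathbb E_\omega|A|^2\le Ch^{9/8}\le s/64 .$$
So Theorem 2.3 applies to $A$ with exponent $\bar p$. Adding $A-Y$ to its $D_2$ gives a correction of $Y$. We bound the three contributions in turn.

First, let $T(x)=\mathbb E_\omega[|Y|^2\mathbf 1_{\{|Y|>1\}}]$. We have $|A|\le2$ when $|Y|\le1$, and $|A|\le2|Y|$ otherwise. Hence
$$\mathbb E_\omega\big[|A|^2e^{\bar p|A|^2/2}\big]\le C\,\mathbb E_\omega|Y|^2+Ch^{-2\bar p\beta}\,T(x).$$
By (b), $\|T\|_{L^1(\pi)}\le Ch^{q'}$ for a fixed $q'\in(2,q)$. Also $\|T\|_{L^{2\bar p}(\pi)}\le Ch^2$. Interpolation gives $\|T\|_{L^{\bar p}(\pi)}\le Ch^{2+c}$, with $c>0$ independent of $\beta$. If $2\bar p\beta\le c$, then $\|D_1\|_{\bar p}\le Ch^{3/2}$, so $[D_1]_{\bar p}\le Ch$.

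Second, the vector $D_2$ from Theorem 2.3 has $p$-th moment at most $Ca^ph^{1/(256\bar p\beta)}$. For small $\beta$ this is at most $Ch^{2p}$, so it contributes at most $Ch$.

Third, integrating the tail in (b) gives
$$\mathbb E\big[|Y|^p\mathbf 1_{\{|Y|>a\}}\big]\le Ch^p(a/h)^{p-q}\Lambda^{(q-p)/2}\le Ch^q .$$
For $p>2$ and $|x|\le h^{-1/4}$, Hölder's inequality and $\mathbb P_\omega(|Y|>a)\le r$ give
$$\mathbb E_\omega\big[|Y|^2\mathbf 1_{\{|Y|>a\}}\big]^{p/2}\le r^{p/2-1}\,\mathbb E_\omega\big[|Y|^p\mathbf 1_{\{|Y|>a\}}\big].$$
So $A-Y$ contributes at most $Ch^{(q-1)/p}$. Since $(q-1)/p\le1$, Proposition A.3 gives (a).

**(a) implies (b).** Couple $z_0\sim\overline\pi_h$ with $\tilde z=(X,\tilde v)\sim\overline\pi$ so that $\mathbb E|z_0-\tilde z|^p\le Ch^{q-1}$. Take one SG-UBU step from $z_0$ with fresh noise. Let $y$ be the position where the gradient is evaluated, and let $Y=h\mathcal R(y,\omega)$. The output is
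$$z_1=\hat z+\big((1-e^{-h/2})Y,\;e^{-h/2}Y\big),$$
where $\hat z$ is the exact-gradient output. The explicit form of the step gives
$$\mathbb E|y-X|^p\le Ch^{q-1},\qquad \big|\mathbb E[\hat z\mid z_0]-z_0\big|\le Ch(1+|z_0|).$$

Let $U=1+|z_0|+|y|+|\hat z|$, which is independent of $\omega$. It is at most $C|z_0-\tilde z|$ plus a variable with Gaussian tails, uniformly in $h$. Hence, for $R=R_0\sqrt\Lambda$ with $R_0$ large,
$$\mathbb E[U^p\mathbf 1_{\{U>R\}}]\le Ch^{q-1}. \tag{9}$$

The function $f(z)=(|z|-R)_+^p$ is convex and $C^1$. Stationarity, convexity and (9) give
$$\mathbb E[f(z_1)-f(\hat z)]=\mathbb E[f(z_0)-f(\hat z)]\le\mathbb E\big\langle\nabla f(z_0),z_0-\mathbb E[\hat z\mid z_0]\big\rangle\le Ch^q .$$
By Jensen's inequality, $\mathbb E_\omega f(z_1)\ge f(\hat z)$ everywhere. On $\{U\le R\}$ we have $f(\hat z)=0$ and $f(z_1)\ge2^{-p}(|Y|-4R)_+^p$. Therefore
$$\mathbb E\big[(|Y|-4R)_+^p\,\mathbf 1_{\{U\le R\}}\big]\le Ch^q .$$
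By (9) and Assumption 1.2, both $\mathbb E[|Y|^p\mathbf 1_{\{U>R\}}]$ and $\mathbb E|Y-h\mathcal R(X,\omega)|^p$ are at most $Ch^{p+q-1}\le Ch^q$. It follows that $\mathbb E(h|\mathcal R(X,\omega)|-4R)_+^p\le Ch^q$, and so
$$\mathbb P\big(|\mathcal R(X,\omega)|>5R/h\big)\le Ch^qR^{-p}.$$
As $h$ varies, $t=5R/h$ takes all large values, and $R\asymp\sqrt{\log t}$. The right side is a constant multiple of $t^{-q}R^{q-p}$, which proves (b). ∎

## Appendix B. Proofs of the martingale Gaussian convolution inequalities

The proof of Theorem 2.3 has three steps. We first replace kicks that point far into the Gaussian tail by shorter and more frequent ones, keeping the mean zero. We then write the resulting change of density as the double divergence of a bounded matrix field. Finally, we cancel that field by reducing the diffusion coefficient of a Brownian motion.

Reducing the injected noise to offset gradient noise is a known algorithmic device (Chen et al., 2014; Vollmer et al., 2016). Here it occurs only in the coupling. Choosing a diffusion coefficient to produce prescribed marginals goes back to Dupire (1994). We write $\varphi_t$ for the density of $\mathsf g_t$, and $\varphi=\varphi_1$.

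### B.1 Proof of Theorem 2.3

**Step 1: shortening outward kicks.** Define
$$J(z,a)=\max\{1,\lceil\langle a,z\rangle/\ell\rceil\},\qquad n(z)=\mathbb EJ(z,A)\ge1 .$$
Writing $J=J(z,A)$, let $\mu_z$ be the probability measure
$$\mu_z(f)=\frac{\mathbb E[Jf(A/J)]}{n(z)} .$$
Its mean is $\mathbb EA/n(z)=0$.

Given $Z=z$ and $A$, put $\hat A=A$ with probability $\mathbf 1_{\{J=1\}}/n(z)$. Otherwise, draw $\hat A$ from the normalisation of the measure $f\mapsto\mathbb E[J\mathbf 1_{\{J>1\}}f(A/J)]$. Then $\hat A$ has law $\mu_z$ given $Z=z$, so $D_2=\hat A-A$ is centred given $Z$.

The second alternative has probability at most $(J-1)+(n(z)-1)$ given $A$. Hence
$$\mathbb E[|D_2|^u\mid Z=z]\le2^u\big(\mathbb E[|A|^u(J-1)]+\mathbb E|A|^u\,\mathbb E[J-1]\big).$$
For fixed $a$ with $|a|^2\le\ell$, we have $J(Z,a)-1\le\ell^{-1}\langle a,Z\rangle\mathbf 1_{\{\langle a,Z\rangle>\ell\}}$. Cauchy–Schwarz and the Gaussian tail bound give
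$$\|J(Z,a)-1\|_p\le C_p\,e^{-\ell^2/(4p|a|^2)} .$$
Take the $L^{p/u}$ norm in $Z$ and use Minkowski's inequality. The functions $|A|^u$ and $e^{-\ell^2/(4p|A|^2)}$ both increase with $|A|$, so the product of their means is at most the mean of their product. This proves the bound on $D_2$.

**Step 2: the density of $Z+\hat A$.** Call this density $\nu_0$. Fix $y$, and put $\alpha=\langle A,y\rangle$ and $j_0=J(y,A)$. Since $|A|^2\le\ell$, for all $j\ge1$ and $\rho\in[0,1]$,
$$J(y-\rho A/j,A)\in\{j_0-1,j_0\},\qquad n(y-\rho A/j)\le2n(y). \tag{10}$$
Translating $z$ for each value of $j$ and $A$ gives
$$\frac{\nu_0(y)}{\varphi(y)}=\mathbb E\sum_{j\ge1}\frac{j\,\mathbf 1_{\{J(y-A/j,A)=j\}}}{n(y-A/j)}\exp\Big(\frac\alpha j-\frac{|A|^2}{2j^2}\Big).$$
The map $j\mapsto J(y-A/j,A)$ is non-decreasing. By (10), it has a fixed point $j_*\in\{j_0-1,j_0\}$, and $j_*\ge\max(1,j_0/2)$. Keep only that term, and use $e^t\ge1+t$ and $\mathbb E\alpha=0$. This gives
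$$\frac{\nu_0(y)}{\varphi(y)}\ge\frac{\mathbb E[j_*+\alpha-|A|^2/2]}{2n(y)}\ge\frac{\mathbb Ej_*}{4n(y)}\ge\frac18 . \tag{11}$$

Next, let $f\in C_c^\infty$. Since $\mathbb E[\hat A\mid Z]=0$, Taylor's formula and the same translation give
$$\mathbb Ef(Z+\hat A)-\mathbb Ef(Z)=\int\operatorname{tr}\big(K(y)\nabla^2f(y)\big)\varphi(y)\,dy, \tag{12}$$
where
$$K(y)=\int_0^1(1-\rho)\,\mathbb E\sum_{j\ge1}\frac{\mathbf 1_{\{J(y-\rho A/j,A)=j\}}}{j\,n(y-\rho A/j)}\,AA^\top\exp\Big(\frac{\rho\alpha}j-\frac{\rho^2|A|^2}{2j^2}\Big)d\rho .$$
By (10), at most two values of $j$ contribute. The exponent is at most $\alpha_+$. With $z=y-\rho A/j$, it also equals $\rho\langle A,z\rangle/j+\rho^2|A|^2/(2j^2)$, which is at most $3\ell/2$ when $J(z,A)=j$. Thus
$$0\preceq K(y)\preceq\mathbb E\big[AA^\top e^{\min(\alpha_+,\,3\ell/2)}\big]\preceq\frac s{64}I_d . \tag{13}$$

Let $A'$ be an independent copy of $A$. By (13),
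$$\|K(y)\|_F^2\le\mathbb E\big[\langle A,A'\rangle^2e^{\langle A,y\rangle_++\langle A',y\rangle_+}\big].$$
For fixed $a$ we have $\|e^{\langle a,Z\rangle_+}\|_p\le2^{1/p}e^{p|a|^2/2}$. Minkowski's inequality in $L^{p/2}$, followed by Cauchy–Schwarz, gives
$$\|K(Z)\|_p^2\le2\,\mathbb E\big[\langle A,A'\rangle^2e^{p|A|^2/2}e^{p|A'|^2/2}\big]=2\Big\|\mathbb E\big[AA^\top e^{p|A|^2/2}\big]\Big\|_F^2 . \tag{14}$$

**Step 3: a martingale that restores the Gaussian law.** For $0\le t\le s$, put $\vartheta_t=(2t/s-1)_+$ and
$$\nu_t=(1-\vartheta_t)\,\nu_0*\varphi_t+\vartheta_t\,\varphi_{1+t},\qquad k_t=(K\varphi)*\varphi_t,\qquad H_t=\frac{2\dot\vartheta_t\,k_t}{\nu_t}.$$
By (11), $\nu_t\ge\varphi_{1+t}/8$. By (13), $0\preceq H_t\preceq I_d/2$. Equation (12) says that $\nu_0*\varphi_t-\varphi_{1+t}=\sum_{i,j}\partial_i\partial_j(k_t)_{ij}$. Therefore
$$\partial_t\nu_t=\frac12\sum_{i,j}\partial_i\partial_j\big((I_d-H_t)_{ij}\,\nu_t\big). \tag{15}$$

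Let $W$ be a Brownian motion independent of everything so far, and solve
$$d\Xi_t=(I_d-H_t(\Xi_t))^{1/2}\,dW_t,\qquad \Xi_0=Z+\hat A .$$
The coefficient is $I_d$ before time $s/2$, and is smooth and bounded afterwards. So there is a unique strong solution. The superposition principle states that a probability solution of a Fokker–Planck equation with bounded coefficients is the flow of marginals of a solution to the associated martingale problem (Figalli, 2008, Theorem 2.6). Applied to (15), together with uniqueness, it gives $\Xi_t\sim\nu_t$. In particular, $\Xi_s\sim\mathsf g_{1+s}$.

Set $G=W_s/\sqrt s$ and
$$D_1=\int_0^s\big((I_d-H_t(\Xi_t))^{1/2}-I_d\big)\,dW_t .$$
Then $\mathbb E[D_1\mid Z]=0$ and $\Xi_s=Z+A+\sqrt s\,G+D_1+D_2$. So $(D_1,D_2)$ is an $s$-correction.

The ratio $k_t/\varphi_{1+t}$ is the conditional expectation of $K(Z)$ given $Z+W_t$. By Jensen's inequality,
$$\|H_t(\Xi_t)\|_p^p\le(4/s)^p\int\|k_t\|_F^p\,\nu_t^{1-p}\,dy\le(32/s)^p\,\|K(Z)\|_p^p .$$
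Also $\|(I_d-H_t)^{1/2}-I_d\|_F\le\|H_t\|_F$. The Burkholder–Davis–Gundy and Minkowski inequalities now give $\|D_1\|_p\le C_ps^{-1/2}\|K(Z)\|_p$, and (14) finishes the proof. ∎

If $A$ depends measurably on a parameter, then so do the kernels and coefficients above, and hence so does the joint law of the correction.

### B.2 Proof of Theorem 2.2

Let $\bar y=\mathbb E[Y\mathbf 1_{\{|Y|\le1/2\}}]$ and $A_0=Y\mathbf 1_{\{|Y|\le1/2\}}-\bar y$. Then $|A_0|\le1$ and $\operatorname{Cov}(A_0)\preceq S$. Since $Y$ is centred, for $1\le u\le p$,
$$|\bar y|^u+\mathbb E|Y-A_0|^u\le C_p\,\mathbb E\big[|Y|^u\mathbf 1_{\{|Y|>1/2\}}\big]\le C_p\,\mathbb E\big[|Y|^u\chi_p(|Y|)\big]. \tag{16}$$
Put $\lambda=e^{-3/2}s/64$, and let $\Pi$ project onto the eigenspaces of $S$ with eigenvalue at most $\lambda$. Theorem 2.3 applies to $A=\Pi A_0$ with $\ell=1$, and gives a correction $(D_1^0,D_2^0)$. Then
$$D_1=D_1^0-(I_d-\Pi)A_0,\qquad D_2=D_2^0-(Y-A_0)$$
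is a correction of $Y$.

Let $2\le u\le p$. We have $\|D_1^0\|_{u,p}\le C_ps^{-1/2}\|S\|_F\le C_ps^{1/u-1}\|S\|_F$. If $\Pi\ne I_d$, then $\|S\|_F\ge\lambda$, and so
$$\mathbb E|(I_d-\Pi)A_0|^u\le\operatorname{tr}\big((I_d-\Pi)S\big)\le\|S\|_F^2/\lambda\le\lambda\,(\|S\|_F/\lambda)^u .$$
This proves the bound on $D_1$.

Finally, $|A|\le2\max(|Y|,|\bar y|)$ implies
$$|A|^ue^{-1/(4p|A|^2)}\le2^u|Y|^u\chi_p(|Y|)+2^u|\bar y|^u .$$
Together with (16), this proves the bound on $D_2$. ∎

## Appendix C. The one-step error at stationarity

### C.1 Two divergence inequalities

Assume for now that $V$ is smooth, that its derivatives of order two and higher are bounded, and that $mI_d\preceq\nabla^2V\preceq I_d$. All functions below are smooth, and they and their derivatives grow at most polynomially. Let
$$\nabla^*w=\langle\nabla V,w\rangle-\operatorname{div}w,\qquad \mathsf L=\nabla^*\nabla ,$$
with $\mathsf L$ acting componentwise on vector fields.

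We use three results of Bakry (1987), as stated in Carbonaro and Dragičević (2013, Lemma 2 and Corollary 4). The first two are
$$\nabla\mathsf L=(\mathsf L+\nabla^2V)\nabla,\qquad \big|e^{-t(\mathsf L+\nabla^2V)}w\big|\le e^{-t\mathsf L}|w| .$$
The third is the dimension-free Riesz transform bound
$$\big\|\nabla(a+\mathsf L)^{-1/2}f\big\|_{L^p(\pi)}\le C_p\|f\|_{L^p(\pi)}\qquad(1<p<\infty,\ a\ge0), \tag{17}$$
where $\pi(f)=0$ if $a=0$. Applying (17) to sums with random signs and using the Kahane–Khintchine inequality extends it to vector-valued $f$.

**Lemma C.1.** *For $1<p<\infty$,*
$$\|(1+\mathsf L)^{1/2}w\|_p\le C_p(\|w\|_p+\|\nabla w\|_p),\qquad \|\nabla^*w\|_p\le C_p(\|w\|_p+\|\nabla w\|_p).$$
*The first bound holds for scalar and vector-valued $w$.*

*Proof.* Let $\mathsf A=1+\mathsf L$ and $\mathsf A_1=\mathsf A+\nabla^2V$. Inner products are in $L^2(\pi)$. The first bound follows by duality from (17) and
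$$\langle\mathsf A^{1/2}w,\psi\rangle=\langle w,\mathsf A^{-1/2}\psi\rangle+\langle\nabla w,\nabla\mathsf A^{-1/2}\psi\rangle .$$

For $\lambda\geq0$, both $(\lambda+\mathsf A)^{-1}$ and $(\lambda+\mathsf A_1)^{-1}$ have $L^p$ norm at most $(1+\lambda)^{-1}$. The integral formula for the square root gives, with a numerical constant $c$,
$$\mathsf A_1^{1/2}-\mathsf A^{1/2}=c\int_0^\infty\sqrt\lambda\,(\lambda+\mathsf A_1)^{-1}\,\nabla^2V\,(\lambda+\mathsf A)^{-1}\,d\lambda .$$
This operator is therefore bounded on $L^p$ by an absolute constant. By the commutation relation,
$$\langle\nabla^*w,f\rangle=\langle\mathsf A_1^{1/2}w,\nabla\mathsf A^{-1/2}f\rangle .$$
The second bound now follows from the first and (17). ∎

The lemma applies to $\mathsf g$ as well, where it is Meyer's inequality. Using it in both variables lets us exchange a position derivative for a velocity derivative. Write $p'=p/(p-1)$.

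**Lemma C.2.** *Under $\overline\pi$, if $\phi$ has bounded derivatives, then*
$$\big|\mathbb E\langle\nabla_x\Psi,\nabla_v\phi\rangle\big|\le C_p\big(\|\Psi\|_p+\|\nabla_v\Psi\|_p\big)\|\nabla\phi\|_{p'} .$$

*Proof.* Let $\mathsf N=\nabla_v^*\nabla_v$ and
$$w=(1+\mathsf N)^{-1/2}\nabla_v\phi=\nabla_v\mathsf N^{-1/2}(\phi-\mathbb E_v\phi).$$
The first expression gives $\|w\|_{p'}\le\|\nabla_v\phi\|_{p'}$. The second, with (17) applied in $v$ to $\nabla_x\phi$, gives $\|\nabla_xw\|_{p'}\le C_p\|\nabla_x\phi\|_{p'}$. Operators in $x$ commute with operators in $v$, so
$$\mathbb E\langle\nabla_x\Psi,\nabla_v\phi\rangle=\mathbb E\big[(1+\mathsf N)^{1/2}\Psi\cdot\nabla_x^*w\big].$$
Apply Hölder's inequality, then Lemma C.1 in $v$ to the first factor and in $x$ to the second. ∎

### C.2 Proof of Proposition 2.5

It suffices to take $p\ge2$. We may assume the smoothness used in Section C.1. Indeed, $V*\mathsf g_\epsilon$ has that smoothness and the same Hessian bounds, and it converges to $V$ uniformly together with its gradient. All the laws in the proposition then converge in $W_p$.

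Write $O(a)$ for a random variable with $L^p$ norm at most $C_p\,a\sqrt d$. Integration by parts gives $\pi(|\nabla V|^p)\le(d+p-2)\,\pi(|\nabla V|^{p-2})$, so $\nabla V=O(1)$ under $\pi$.

**Step 1: reduction to a quadrature error.** Let $x\sim\pi$, and let $(\xi_t)$ be an independent stationary solution of $d\xi_t=-\xi_t\,dt+\sqrt2\,dW_t$. Put $X_t=x+\int_0^t\xi_\tau\,d\tau$. The solution of (1) with the same initial data and Brownian motion satisfies
$$X_t^{\rm ex}=X_t-\int_0^t(1-e^{\tau-t})\nabla V(X^{\rm ex}_\tau)\,d\tau,\qquad V_t^{\rm ex}=\xi_t-\int_0^te^{\tau-t}\nabla V(X_\tau^{\rm ex})\,d\tau .$$
By stationarity, $X_t-x=O(h)$ and $X_t^{\rm ex}-X_t=O(h^2)$ for $t\le h$.

Both the exact solution at time $h/2$ and the output of $\mathcal B_{h/2}\mathcal U_{h/2}$ equal $(X_{h/2},\xi_{h/2}-\frac h2\nabla V(x))+O(h^2)$. This proves the second bound of the proposition.

The output of $\mathcal B_{h/2}\mathcal U_h\mathcal B_{h/2}$ is
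$$x_1=X_h-\tfrac h2(1-e^{-h})\nabla V(x),\qquad v_1=\xi_h-\tfrac h2e^{-h}\nabla V(x)-\tfrac h2\nabla V(x_1).$$
Let $\lambda_0$ be Lebesgue measure on $[0,h]$, let $\lambda_1=\frac h2(\delta_0+\delta_h)$, and let $\lambda_\theta=(1-\theta)\lambda_0+\theta\lambda_1$. Define
$$F_\theta=\Big(X_h-\tfrac{h^2}2\nabla V(x),\ \ \xi_h+\tfrac{h^2}2\nabla V(x)-\int\nabla V(X_t)\,\lambda_\theta(dt)\Big).$$
The preceding formulas give $(X_h^{\rm ex},V_h^{\rm ex})=F_0+O(h^3)$ and $(x_1,v_1)=F_1+O(h^3)$. It remains to compare the laws of $F_0$ and $F_1$.

The signed measure $\mathcal Q=\lambda_0-\lambda_1$ has total variation $2h$ and annihilates affine functions. We have $\partial_\theta F_\theta=(0,e)$, where
$$\Psi=\int V(X_t)\,\mathcal Q(dt),\qquad e=\nabla_x\Psi=\int\big(\nabla V(X_t)-\nabla V(x)\big)\,\mathcal Q(dt)=O(h^2).$$
We claim that, for every $\theta$ and every $f\in C_c^\infty(\mathbb R^{2d})$,
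$$\big|\mathbb E\langle e,(\nabla_vf)(F_\theta)\rangle\big|\le C_ph^3\sqrt d\;I,\qquad I=\|\nabla f(F_\theta)\|_{p'} . \tag{18}$$

Given (18), apply it to test functions of $(\theta,z)$ and use the Hahn–Banach theorem. The laws of $F_\theta$ then solve a continuity equation whose velocity field has space-time $L^p$ norm at most $C_ph^3\sqrt d$. This norm bounds the $W_p$ distance between the endpoints (Ambrosio et al., 2008, Theorem 8.3.1). So (18) proves the proposition.

**Step 2: averaging over the path.** Put $v=\xi_h$. Gaussian regression gives
$$X_t=x+c_tv+\zeta_t,\qquad c_t=e^{-h}(e^t-1)\in[0,h].$$
Here $(x,v)\sim\overline\pi$, and $\zeta$ is an independent centred Gaussian process with $\operatorname{Cov}(\zeta_t)\preceq h^2I_d$. Regard $\phi=f(F_\theta)$ as a function of $(x,v,\zeta)$. By the chain rule,
$$|\nabla_x\phi|+|\nabla_v\phi|\le C|\nabla f(F_\theta)|,\qquad |\nabla_v\phi-(\nabla_vf)(F_\theta)|\le Ch|\nabla f(F_\theta)| .$$
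Since $e=O(h^2)$, we may replace $(\nabla_vf)(F_\theta)$ by $\nabla_v\phi$ in (18).

Let $\bar\phi=\mathbb E_\zeta\phi$. We use the rotation argument of Pisier (1986). Take an independent copy $\zeta'$, and set $\zeta^\alpha=\zeta\cos\alpha+\zeta'\sin\alpha$. The process $\partial_\alpha\zeta^\alpha$ has the law of $\zeta$ and is independent of $\zeta^\alpha$. Given $(x,v,\zeta^\alpha)$, the derivative $\partial_\alpha\phi(x,v,\zeta^\alpha)$ is therefore a centred Gaussian with standard deviation at most $Ch|\nabla f|$. Integrating over $\alpha$ through a quarter turn gives $\|\phi-\bar\phi\|_{p'}\le C_phI$.

Moreover, $\nabla_ve=\int c_t\nabla^2V(X_t)\,\mathcal Q(dt)$ has operator norm at most $2h^2$. Lemma C.1 gives $\nabla_v^*e=O(h^2)$. Hence
$$\big|\mathbb E\langle e,\nabla_v(\phi-\bar\phi)\rangle\big|=\big|\mathbb E[(\phi-\bar\phi)\,\nabla_v^*e]\big|\le C_ph^3\sqrt d\;I .$$
It remains to bound $\mathbb E\langle\nabla_x\bar\Psi,\nabla_v\bar\phi\rangle$, where $\bar\Psi=\mathbb E_\zeta\Psi$ and $\|\nabla\bar\phi\|_{p'}\le CI$.

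**Step 3: exchanging derivatives.** The trapezoidal rule gives $|\int c_t\,\mathcal Q(dt)|\le Ch^3$. Therefore
$$\nabla_v\bar\Psi=\nabla V(x)\int c_t\,\mathcal Q(dt)+\mathbb E_\zeta\int c_t\big(\nabla V(X_t)-\nabla V(x)\big)\,\mathcal Q(dt)=O(h^3).$$
Let $\Psi_0(x)=\mathbb E_v\bar\Psi$. The Gaussian $L^p$ Poincaré inequality gives $\bar\Psi-\Psi_0=O(h^3)$.

Write $X_t-x\sim\mathsf g_{\varsigma_t}$, where $\varsigma_t\le h^2$. Since $\mathcal Q$ has mass zero, the heat equation gives $\Psi_0=\operatorname{div}b$, with
$$b=\frac12\int\!\!\int_0^{\varsigma_t}\nabla V*\mathsf g_\tau\;d\tau\,\mathcal Q(dt),\qquad b=O(h^3),\qquad \|\nabla b\|_{\rm op}\le h^3 .$$
Thus $\bar\Psi=\Psi_1+\langle b,\nabla V\rangle$, where $\Psi_1=(\bar\Psi-\Psi_0)-\nabla_x^*b$.

By Lemma C.1, $\Psi_1=O(h^3)$. Also $\nabla_v\Psi_1=\nabla_v\bar\Psi=O(h^3)$. Lemma C.2 therefore bounds the contribution of $\Psi_1$ by $C_ph^3\sqrt d\,I$. Finally,
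$$\nabla_x\langle b,\nabla V\rangle=(\nabla b)^\top\nabla V+\nabla^2V\,b=O(h^3),$$
so Hölder's inequality gives the same bound for the other contribution. This proves (18). ∎
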